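# A tight factor of two for proper equilibria of security games on matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Common Base Game* a defender picks a common basis of two matroids, and an attacker, who wants to detect the defender, picks an element. Baïou and Barahona compute a Nash equilibrium in strongly polynomial time, but their attacker's strategy need not punish any mistake of the defender. A *proper* strategy makes the smallest punishment as large as possible, then the next smallest, and so on. We relax this notion by a factor $\alpha\ge 1$ and determine which factors can be reached when the matroids are given by independence oracles.

For every $\alpha<2$, finding an $\alpha$-proper strategy on $m$ elements takes $\Omega(2^{m/4}/\sqrt m)$ oracle calls. This holds for randomized algorithms, with unit detection probabilities and no costs. In contrast, a 2-proper strategy can be found in strongly polynomial time, for any positive detection probabilities and any costs. For a single matroid and for rooted arborescences, the same algorithm returns a proper strategy. The threshold 2 also holds for finding a lightest common basis with nonzero integer label, when weights are measured from the unconstrained optimum.

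## 1 Introduction

Let $M_1$ and $M_2$ be matroids on a set $E$ of $m$ elements. In the Common Base Game the defender selects a common basis $B$, while the attacker selects an element $e$ at a cost $c(e)$. When $e\in B$, detection occurs with probability $p(e)>0$. Szeszlér [20] introduced this game and the Matroid Base Game, which is the case $M_1=M_2$. Baïou and Barahona [2] gave a strongly polynomial algorithm for the Common Base Game, and faster algorithms for one matroid, spanning trees and arborescences.

The attacker may have many optimal strategies, and they differ in what they gain when the defender errs. In the examples of Section 3, the formula of [2] can return a strategy that gains nothing from any error. For graphs with $p\equiv1$ and $c\equiv0$, where the defender may pick any connected spanning subgraph, Aziz, Lachish, Paterson and Savani [1] computed the optimal strategy that maximizes the least punishment. They also raised the question of computing proper equilibria. In a zero-sum game these are obtained by continuing this maximization lexicographically, see [4], [17] and [21].

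Here we ask how far the equilibrium of [2] can be improved in this direction. The defender faces only $m$ pure strategies, so that side needs at most $m$ linear programs. The attacker faces exponentially many. For the attacker we show that one can get within a factor of 2 of a proper strategy in strongly polynomial time, and that every smaller factor needs exponentially many oracle calls. The same threshold holds if one only wants to maximize the least punishment. These bounds concern the quality of the equilibrium, not the time needed to find an arbitrary one.

Xu [22] showed that the minimax, Stackelberg, and best and worst Nash equilibria of a security game are polynomially equivalent to linear optimization over the defender's sets. Our lower bound shows that proper equilibria cannot be added to this list. The nucleolus of a related cooperative game on one matroid is studied in [15].

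The closest work in technique is that of Hörsch, Imolay, Mizutani, Oki and Schwarcz [10]. They proved that a common basis with nonzero label in a fixed abelian group can be found in polynomial time exactly when the group has no element of order two. We need a weighted version over the integers, which to the best of our knowledge had not been settled for general matroids. It turns out to be intractable, again with threshold 2.

Section 2 contains definitions and known tools. We prove the lower bounds in Section 3 and give the algorithm in Section 4. Section 5 covers the cases in which the algorithm is exact, and Section 6 deals with nonzero labels. Two further consequences of the lower bound appear in the Appendix.

## 2 Preliminaries

The matroids are given by independence oracles, and all numerical data are rational. We denote by $\mathscr B$ the set of common bases, which we assume to be nonempty. The incidence vector of $B$ is $\chi^B$, and $P_{\mathscr B}$ is the convex hull of these vectors. We write $w(S)=\sum_{e\in S}w(e)$. A *cycle* is always simple and directed, and the weight of a cycle is the weight of its vertex set.

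### 2.1 Proper strategies

A strategy of the attacker is a probability vector $x$ on $E$. Its payoff against $B$, and the value of the game, are
$$\phi(x,B)=\sum_{e\in B}p(e)x(e)-\sum_{e\in E}c(e)x(e),\qquad \hat\mu=\max_x\min_{B\in\mathscr B}\phi(x,B).$$
The *loss* of $B$ is $\ell(x,B)=\phi(x,B)-\hat\mu$, and $x$ is *optimal* if no loss is negative. We call $B$ a *mistake* if $\ell(x,B)>0$ for some optimal $x$. When there are mistakes, the *least punishment* is
$$\gamma(x)=\min\{\ell(x,B)\mid B\text{ is a mistake}\},$$
and $\gamma^*$ denotes its maximum over the optimal strategies.

A strategy is *proper* if its list of losses, in nondecreasing order, is lexicographically maximum. For $\alpha\ge1$, we call an optimal strategy $x$ *$\alpha$-proper* if, for every optimal $x'$ and every $B\in\mathscr B$ with $\ell(x',B)>\ell(x,B)$, there is $B'\in\mathscr B$ with
$$\ell(x',B')<\ell(x,B')\le\alpha\,\ell(x,B).\tag{1}$$
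Thus one can raise a punishment only by lowering another one that is at most $\alpha$ times as large. For $\alpha=1$ this is the usual condition of max-min fairness.

**Lemma 1** *A strategy is proper if and only if it is 1-proper. If there are mistakes and $x$ is $\alpha$-proper, then $\gamma(x)\ge\gamma^*/\alpha$.*

*Proof.* Let $x$ be proper, and suppose that the condition with $\alpha=1$ fails for $x'$ and $B$. Move $x$ slightly towards $x'$. Among the losses that were at most $\ell(x,B)$, none decreases and one increases, while the other losses stay above these. This improves the sorted list, a contradiction.

Now let $x$ be 1-proper and let $x'$ be proper, hence also 1-proper. If their losses differ, choose a basis $B$ on which they differ so that the smaller of its two losses is minimum. By symmetry we may assume $\ell(x,B)<\ell(x',B)$. Then the basis $B'$ in (1) contradicts the choice of $B$. So the losses agree, and $x$ is proper.

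For the last statement, suppose $\gamma(x)<\gamma^*=\gamma(x')$, and let $B$ be a mistake with $\ell(x,B)=\gamma(x)$. The basis $B'$ in (1) has $\ell(x,B')>0$, so it is a mistake. Hence $\gamma^*\le\ell(x',B')<\alpha\gamma(x)$. □

### 2.2 The exchange graph

Fix $B_0\in\mathscr B$. The *exchange graph* $D$ has vertex set $E$. For $e\in B_0$ and $f\notin B_0$, it has the arc $(e,f)$ if $B_0-e+f$ is a basis of $M_1$, and the arc $(f,e)$ if this set is a basis of $M_2$. For $S\subseteq E$ define
$$\sigma^S=\chi^{S\setminus B_0}-\chi^{S\cap B_0},\qquad w[S]=w\cdot\sigma^S.$$
Then $w(B)-w(B_0)=w[B\triangle B_0]$.

A *cover* of a vertex set $S$ is a set of arcs forming vertex-disjoint cycles whose vertices are exactly $S$. In $D$, a cover consists of one perfect matching for each matroid. So the classical exchange theorems, see [18, Corollary 39.12a and Theorem 39.13], take the following form.

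**Theorem 2** *If $B_0\triangle S\in\mathscr B$, then $S$ has a cover. If $S$ has exactly one cover, then $B_0\triangle S\in\mathscr B$.*

The next two lemmas are also known. We include their short proofs.

**Lemma 3** *If $C$ is a cycle of $D$ with $2h$ vertices, then $\chi^{B_0}+\sigma^C/h\in P_{\mathscr B}$. Hence $B_0$ has minimum $w$-weight if and only if $w[C]\ge0$ for every cycle $C$.*

*Proof.* This vector is the average of the $h$ bases of $M_1$ given by the arcs of $C$ that leave $B_0$. It is also the average of $h$ bases of $M_2$. By Edmonds' theorem [6], $P_{\mathscr B}$ is the intersection of the two base polytopes. This gives the first statement and the "only if" part. Theorem 2 gives the "if" part. □

**Lemma 4** *Consider a digraph with vertex weights $\omega$, rational vertex labels $\psi$, and no cycle of negative weight. In polynomial time one can find a lightest cycle with nonzero label, or decide that there is none.*

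*Proof.* Give each arc the weight and label of its head. For each vertex $s$, and each $v$ in its strong component, fix shortest paths $P_v$ from $s$ to $v$ and $R_v$ from $v$ to $s$. Form the closed walks $W_v=P_vR_v$, and $W_{uv}=P_u(u,v)R_v$ for the arcs $(u,v)$ of the component. Split all these walks into cycles.

Let $C$ be a lightest cycle with nonzero label, and take $s$ on $C$. The walks associated with the vertices and arcs of $C$ have weight at most $\omega(C)$, and
$$\psi(C)=\sum_{(u,v)\in C}\psi(W_{uv})-\sum_{v\in C}\psi(W_v).$$
So one of these walks has nonzero label. One of the cycles into which it was split has nonzero label and weight at most $\omega(C)$. □

## 3 The lower bound

Throughout this section $p\equiv1$, $c\equiv0$, and $M_1$ is a fixed partition matroid with classes of size two. Randomized algorithms must succeed with probability at least $2/3$ on every instance, and we count oracle calls in the worst case. For an integer $k\ge2$ we put $L=\binom{2k}{k-1}$.

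**Theorem 5** *Let $1\le\alpha<2$ and $m=8k$. Every randomized algorithm that finds an $\alpha$-proper strategy makes at least $L/3=\Omega(2^{m/4}/\sqrt m)$ oracle calls. The same holds for finding a strategy at total variation distance less than $1/6$ from a proper one.*

We first describe the instances. The proof is in sub-section 3.2.

### 3.1 The matroids

Hiding one basis among many dependent sets is a classical device, see [11]. It was used for common bases in [3], and the constructions in [10] and [12] remove whole layers of transversals of a system of pairs. We add a capacity constraint, so that the removed layer lies next to the optimal face.

Take elements $a_1,\dots,a_{2k},b_1,\dots,b_{2k}$, and let $A=\{a_1,\dots,a_{2k}\}$. For $X\subseteq\{1,\dots,2k\}$ let
$$T_X=\{a_i\mid i\in X\}\cup\{b_i\mid i\notin X\}.$$
Let $\mathcal F$ be any family of $(k-1)$-subsets of $\{1,\dots,2k\}$. We say that $T_X$ is *excluded* if $|X|=k-1$ and $X\notin\mathcal F$.

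**Lemma 6** *The sets $I$ with $|I|\le2k$ and $|I\cap A|\le k$ that are not excluded are the independent sets of a matroid $N(\mathcal F)$ of rank $2k$.*

*Proof.* The two inequalities define a laminar matroid $N_0$. Only sets of maximum size are excluded, so the family is closed under taking subsets. It contains $T_\emptyset$, which has size $2k$.

Let $I,J$ be members with $|J|=|I|+1$, and take $e\in J\setminus I$ with $I+e$ independent in $N_0$. Suppose that $I+e$ is excluded. Then $J\ne I+e$, so there is $f\in J\setminus(I+e)$. Since $|I\cap A|\le k-1$, the set $I+f$ is independent in $N_0$. It is not excluded, because the symmetric difference of two distinct excluded sets has at least four elements. □

Now take $n$ disjoint copies of this ground set, so that $m=4kn$. The bases of $M_1$ contain one element of each pair $\{a_i^j,b_i^j\}$, and
$$M_2=N(\mathcal F_1)\oplus\dots\oplus N(\mathcal F_n).$$
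The common bases correspond to the tuples $(X_1,\dots,X_n)$ with $|X_j|\le k$, and with $X_j\in\mathcal F_j$ whenever $|X_j|=k-1$. Put $\delta_j=1$ if $\mathcal F_j\ne\emptyset$, and $\delta_j=2$ otherwise.

**Lemma 7** *The value is $1/2$. A strategy $x$ is optimal if and only if there are $t_1,\dots,t_n\ge0$ with $x(a_i^j)-x(b_i^j)=t_j$ for all $i,j$. The vectors $t$ that occur are those with $t\ge0$ and $\sum_jt_j\le1/(2k)$. Moreover,*
$$\ell\big(x,(X_1,\dots,X_n)\big)=\sum_jt_j\,(k-|X_j|),\qquad\gamma(x)=\min_j\delta_jt_j.\tag{2}$$

*Proof.* Call a common basis *balanced* if $|X_j|=k$ for all $j$. The complement of a balanced basis is balanced, so the value is at most $1/2$. The uniform strategy attains $1/2$.

If $x$ is optimal, a balanced basis and its complement both have weight at least $1/2$, so both have weight exactly $1/2$. Exchanging one index of $X_j$ for another shows that $x(a_i^j)-x(b_i^j)$ does not depend on $i$. This gives the formula for the loss. Taking $|X_j|=k-2$, with all other sets of size $k$, gives $t_j\ge0$.

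Conversely, a strategy of the stated form gives weight $1/2$ to every balanced basis. It therefore satisfies the formula for the loss, and is optimal. The range of $t$ follows from
$$1=x(E)=2\sum_{i,j}x(b_i^j)+2k\sum_jt_j.\tag{3}$$
The mistakes are thus the unbalanced bases, which gives the formula for $\gamma$. □

In these instances the empty set solves the ratio problem (18) of [2], and the corresponding strategy is uniform. It has $t=0$, so it is not $\alpha$-proper for any $\alpha$.

### 3.2 Proof of Theorem 5

Take $n=2$. An instance is of *type $j$* if $\mathcal F_j$ consists of one set, the *hidden* set, and the other family is empty. There are $L$ instances of each type. In the *blank* instance all families are empty.

We claim that in an instance of type 1, every $\alpha$-proper strategy $x$ has $t_1>t_2$. Suppose $t_1\le t_2$, so that $t_1\le1/(4k)$. Let $B$ be a common basis with $|X_1|=k-1$ and $|X_2|=k$. Its loss is $t_1$, and it is larger under the optimal strategy $x'$ with $t'=(1/(2k),0)$. If the loss of $B'$ is smaller under $x'$ than under $x$, then $t_2>0$ and $B'$ has $|X_2|\le k-2$. Hence
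$$\ell(x,B')\ge2t_2>\alpha t_1,$$
and (1) cannot hold. This proves the claim. By symmetry, no output is correct for instances of both types.

This last statement is also true for the second problem in the theorem. By (2) and (3), in an instance of type $j$ the maximizer of $\gamma$ is unique, so it is the proper strategy, and it gives probability $2/3$ to copy $j$. A correct output must therefore give copy $j$ probability more than $1/2$.

Consider an algorithm that makes at most $q$ calls. Fix its random bits and run it on the blank instance. There is a type $j$ for which the output is always wrong. On an instance of type $j$ with hidden set $X$, the answer to a query changes only if the query meets copy $j$ exactly in $T_X$. So on at least $L-q$ instances of type $j$ the run is unchanged, and the algorithm fails. Averaging over the $2L$ instances and the random bits gives $(L-q)/(2L)\le1/3$, that is, $q\ge L/3$. □

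### 3.3 The least punishment

The barrier is already present in the first step of the lexicographic maximization.

**Theorem 8** *For every fixed $\alpha$ with $1\le\alpha<2$, a randomized algorithm that finds an optimal strategy with $\gamma(x)\ge\gamma^*/\alpha$ makes $2^{\Omega(m)}$ oracle calls. The constant in the exponent depends on $\alpha$.*

*Proof.* Choose an integer $s$ such that $\beta=\alpha(s+1)/(2s)$ satisfies $\beta^s\le1/3$. Take $n=s^2$ copies, arranged in $s$ groups of $s$. Independently in each group, choose one copy uniformly at random and give it one uniformly random hidden set. All other families are empty. By Lemma 7,
$$\gamma^*=\frac1{2k\sum_j1/\delta_j}=\frac1{ks(s+1)}.$$

Fix the random bits of an algorithm that makes at most $q$ calls, and let $x$ be its output on the blank instance. The hidden sets change this run with probability at most $sq/L$. All instances have the same optimal strategies, so $x$ can be correct only if it has the form in Lemma 7. At most $\beta s^2$ copies then have $t_j\ge\gamma^*/\alpha$, and $x$ is correct only if all $s$ chosen copies are among them. By the inequality of arithmetic and geometric means, this has probability at most $\beta^s$.

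Thus $2/3\le sq/L+1/3$. So $q\ge L/(3s)$, where $m=4ks^2$. □

## 4 Computing a 2-proper strategy

We return to arbitrary matroids, arbitrary $p>0$ and arbitrary $c$.

**Theorem 9** *A 2-proper strategy of the attacker can be computed in strongly polynomial time. If there are mistakes, it satisfies $\gamma(x)\ge\gamma^*/2$.*

We apply the usual sequence of linear programs for the nucleolus [16] to the cycles of the exchange graph, in place of the common bases. Separating over such programs by means of nonzero labels is an idea that appears in [14] and [5]. Some cycles do not correspond to any common basis, and the main task is to show that this costs only a factor of two.

### 4.1 The algorithm

The algorithm of [2, Section 5] computes $\hat\mu$ and an optimal strategy $\bar y$ of the defender in strongly polynomial time. Let $\bar z=\sum_B\bar y(B)\chi^B$. Take $B_0$ in the support of $\bar y$, and let $D$ be its exchange graph. Let $K$ be the cone of vectors $w\ge0$ such that
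$$\begin{aligned}
w(e)&=0&&\text{if }p(e)\bar z(e)-c(e)<\hat\mu,\\
w(B)&=w(B_0)&&\text{if }\bar y(B)>0,\\
w[C]&\ge0&&\text{for every cycle }C\text{ of }D.
\end{aligned}$$

Given a strategy $x$, put $w(e)=p(e)x(e)$. The first condition says that $x$ is a best response to $\bar y$. By Lemma 3, the other two say that $\bar y$ is a best response to $x$. Hence $x$ is optimal if and only if $w\in K$, and in that case
$$\ell(x,B)=w[B\triangle B_0].\tag{4}$$

**Cycle Algorithm**

**Step 0.** Let $\mathcal C_1$ be the set of cycles $C$ with $w[C]>0$ for some $w\in K$. If $\mathcal C_1=\emptyset$, return any optimal strategy.

**Step 1.** Let $\lambda$ be the value, and $Q_1$ the set of optimal solutions, of
$$\min\Big\{\sum_ew(e)/p(e)\ \Big|\ w\in K,\ w[C]\ge1\text{ for all }C\in\mathcal C_1\Big\}.\tag{5}$$
Set $j=2$.

**Step 2.** Let $\mathcal C_j$ be the set of cycles $C$ for which $w[C]$ is not constant on $Q_{j-1}$. If $\mathcal C_j=\emptyset$, pick $\bar w\in Q_{j-1}$ and return $\bar x(e)=\bar w(e)/(\lambda p(e))$.

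**Step 3.** Let $g_j$ be the value, and $Q_j$ the set of optimal solutions, of
$$\max_{w\in Q_{j-1}}\ \min_{C\in\mathcal C_j}w[C].\tag{6}$$
Set $j\leftarrow j+1$ and go to Step 2.

If the algorithm stops in Step 0, then by Theorem 2 and (4) all losses are zero under every optimal strategy, and there is nothing to prove. We assume from now on that $\mathcal C_1\ne\emptyset$. Then (5) is feasible, since we can add and scale points of $K$. Also $\lambda>0$, and $Q_1$ is a polytope.

### 4.2 Analysis of the algorithm

Put $Q_0=\{w\in K\mid\sum_ew(e)/p(e)=\lambda\}$ and $g_1=1$. The points of $Q_0$ correspond to the optimal strategies, through $w(e)=\lambda p(e)x(e)$. Since $K$ is a cone, $g_1$ and $Q_1$ are the value and the optimal set of (6) for $j=1$. For every $j\ge1$, the cycles outside $\mathcal C_j$ have constant weight on $Q_{j-1}$.

The following lemma is a form of Kohlberg's criterion [13].

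**Lemma 10** *Let $w'\in Q_0$ and $d=w'-\bar w$. Suppose that $d[C]\ne0$ for some cycle, and let $g$ be the minimum of $\bar w[C]$ over such cycles. Then some cycle has $\bar w[C]=g$ and $d[C]<0$.*

*Proof.* Let $j$ be the first index such that $\bar w+\varepsilon d\notin Q_j$ for all $\varepsilon>0$. It exists because every cycle has constant weight on the last polytope, and $j\ge1$.

For small $\varepsilon>0$ we have $\bar w+\varepsilon d\in Q_{j-1}$. So every cycle with $d[C]\ne0$ lies in $\mathcal C_j$, and $g\ge g_j$. Since $\bar w+\varepsilon d\notin Q_j$, some $C\in\mathcal C_j$ has $\bar w[C]+\varepsilon d[C]<g_j$. For small enough $\varepsilon$ this forces $\bar w[C]=g_j$ and $d[C]<0$. In particular $g=g_j$. □

The next lemma turns this cycle into a common basis. It is proved in sub-section 4.4.

**Lemma 11** *Consider a digraph without parallel arcs, with real vertex weights $\omega$, real vertex labels $\psi$, and no cycle of negative weight. Suppose that all cycles of weight less than $g$ have label zero, and that some cycle of weight $g$ has positive label. Then there is a vertex set $S$ with exactly one cover such that $\psi(S)>0$ and $\omega(S)\le2g$.*

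We can now show that $\bar x$ is 2-proper. Let $x'$ be optimal with $\ell(x',B)>\ell(\bar x,B)$. Let $w'\in Q_0$ correspond to $x'$, and put $d=w'-\bar w$. Then $d[B\triangle B_0]>0$. By Theorem 2 the set $B\triangle B_0$ has a cover, and one of its cycles has $d[C]\ne0$. With $g$ as in Lemma 10, we obtain
$$\lambda\,\ell(\bar x,B)=\bar w[B\triangle B_0]\ge g.\tag{7}$$

By Lemma 10, we can apply Lemma 11 with $\omega(S)=\bar w[S]$ and $\psi(S)=-d[S]$. For the resulting set $S$, Theorem 2 shows that $B'=B_0\triangle S$ is a common basis. It satisfies
$$\ell(x',B')<\ell(\bar x,B')\le2g/\lambda\le2\,\ell(\bar x,B).$$
This is (1) with $\alpha=2$. The bound on $\gamma(\bar x)$ follows from Lemma 1.

### 4.3 The running time

In Step 3 some cycle of $\mathcal C_j$ has weight $g_j$ throughout $Q_j$, since otherwise an average of points of $Q_j$ would do better. So $\dim Q_j<\dim Q_{j-1}$, and Step 3 is executed at most $m$ times.

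We use two standard facts about a polyhedron that has a separation oracle and is defined by inequalities whose encoding length is polynomial in $m$. First, one can optimize over it and find its affine hull in polynomial time [9, Chapter 6]. Second, in strongly polynomial time any objective can be replaced by one with the same optimal solutions and with encoding length polynomial in $m$ [8].

The constraints of (5) have coefficients and right-hand sides in $\{0,\pm1\}$. Once the objective of (5) has been replaced, the polytopes $Q_j$, $j\ge1$, are computed without further reference to $p$ and $c$. The numbers $g_j$ are also short. Indeed, consider the polyhedron in the variables $(w,\eta_2,\dots,\eta_j)$ given by the constraints of (5) and by $w[C]\ge\eta_i$ for $C\in\mathcal C_i$, $2\le i\le j$. Its data lie in $\{0,\pm1\}$, and $Q_j\times\{(g_2,\dots,g_j)\}$ is a bounded face of it. So $g_2,\dots,g_j$ are coordinates of a vertex.

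It remains to separate. For $K$ this is a search for a negative cycle, together with a check of the explicit constraints. Suppose then that $w\in K$. Compute a basis of the linear space parallel to the affine hull of $Q_{j-1}$, or of the span of $K$ when $j=1$. A cycle lies in $\mathcal C_j$ exactly when $d[C]\ne0$ for some vector $d$ of this basis. So at most $m$ applications of Lemma 4 give the minimum of $w[C]$ over $\mathcal C_j$.

Thus the algorithm is strongly polynomial, and Theorem 9 follows once Lemma 11 is proved.

### 4.4 Proof of Lemma 11

Adding two covers of one set doubles its label. This is also what lies behind the role of elements of order two in [10]. Here we have to control the weight as well.

Among the cycles of weight $g$ and positive label, choose one with the fewest vertices. Let $V$ be its vertex set, and scale $\psi$ so that $\psi(V)=1$. We work in the subgraph induced by $V$, and call a cycle *short* if it misses a vertex of $V$. By the choice of $V$,
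$$\text{every short cycle with positive label has weight greater than }g.\tag{8}$$

Every cover of $V$ is a single cycle. Otherwise one of its cycles would be short, with positive label and weight at most $g$.

If $V$ has only one cover we take $S=V$. Otherwise choose distinct covers $C$ and $C'$ with as few common arcs as possible. Let $H=C+C'$, where common arcs are counted twice.

**Claim 1.** *Every short cycle of $H$ has label 0 or 2, and weight at most $2g$.*

Let $Y$ be such a cycle. Since $H$ is Eulerian, $Y$ belongs to a partition of $H$ into cycles. All members of the partition are short, because removing a cycle through all of $V$ would leave a cover containing $Y$. Their labels add up to 2 and their weights add up to $2g$. Some member has positive label, and by (8) its weight exceeds $g$. The others then have weight less than $g$, and so they have label zero. This proves the claim.

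**Claim 2.** *The cycle $C$ can be cut into consecutive paths $I_1,\dots,I_r$, with $r\ge3$ odd, so that $C'$ traverses the same paths in the order $I_r,\dots,I_1$. Moreover $\psi(I_1)=\psi(I_r)=1$.*

Give each arc $(u,v)$ of $H$ the length $\psi(v)$. By Claim 1 every cycle of $H$ has length 0, 1 or 2. Let $\pi(v)$ be the distance in $H$ from a fixed vertex $s$, and put
$$\rho(u,v)=\pi(u)+\psi(v)-\pi(v)\ge0.$$
This is the difference between the lengths of two walks from $s$ to $v$. Closing both with the same path back to $s$ shows that it is an integer. The sum of $\rho$ along a cycle equals its label. So $C$ has one arc $f$ with $\rho(f)=1$, and its other arcs are *zero arcs*, meaning that $\rho=0$. The same is true of $C'$, with an arc $f'$.

Write the path $C-f$ as $v_1,\dots,v_\nu$. There is no zero arc $(v_i,v_j)$ with $j\ge i+2$, since it would give a short cycle with label 1. So along the path $C'-f'$ the index never increases by more than one. If this path starts at $v_j$, then in order to reach $v_\nu$ it must use every arc $(v_i,v_{i+1})$ with $j\le i<\nu$. It therefore begins with $v_j,\dots,v_\nu$. The same argument applies to the rest of the path, whose vertices are $v_1,\dots,v_{j-1}$. This gives the paths $I_1,\dots,I_r$, and $r\ge2$ because $C\ne C'$.

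For $i<r$, the arc of $C'$ from the end of $I_{i+1}$ to the start of $I_i$ closes $I_i\cup I_{i+1}$ into a cycle $Y_i$ of zero arcs. Hence $\psi(I_i)=-\psi(I_{i+1})$. Since $\psi(V)=1$, the number $r$ is odd and $\psi(I_1)=\psi(I_r)=1$. This proves the claim.

Let $S$ be the vertex set of $I_1\cup I_r$. These two paths and the arcs $f,f'$ form a short cycle $Z$ of $H$. So $\psi(S)=2$, and $\omega(S)\le2g$ by Claim 1.

**Claim 3.** *The cycle $Z$ is the only cover of $S$.*

From the end of $I_i$, the cycle $C$ goes to $I_{i+1}$ and $C'$ goes to $I_{i-1}$, with indices modulo $r$. As $r\ge3$, the double arcs of $H$ are exactly the arcs of the paths $I_i$. Also, the arcs of $H-Z$ with both ends in $S$ are the arcs of $I_1$ and $I_r$, each taken once.

Suppose that $Z'\ne Z$ is a cover of $S$. If $Z'$ contains all arcs of $I_1$ and $I_r$, it must close these paths into two separate cycles. The cycle on $I_1$, together with $Y_2,Y_4,\dots,Y_{r-1}$, is then a cover of $V$ by several cycles. This is impossible, so $Z'$ omits an arc of $I_1$ or $I_r$.

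It follows that $H'=H-Z+Z'$ has fewer double arcs than $H$. Every vertex of $H'$ has in-degree and out-degree two, so by Kőnig's edge-colouring theorem $H'$ is the sum of two covers of $V$. They have fewer common arcs than $C$ and $C'$, and in particular they are distinct. This contradicts the choice of $C$ and $C'$, which proves the claim and the lemma. □

## 5 One matroid, spanning trees and arborescences

The polytope $P_{\mathscr B}$ has the *integer decomposition property* if, for every positive integer $h$, each integer vector in $hP_{\mathscr B}$ is a sum of $h$ incidence vectors of common bases. This holds when $M_1=M_2$ by the matroid partition theorem [18, Chapter 42], and for rooted arborescences by Edmonds' branching theorem [7]. It therefore covers the other three games of [2].

**Corollary 12** *If $P_{\mathscr B}$ has the integer decomposition property, the Cycle Algorithm returns a proper strategy.*

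*Proof.* We follow sub-section 4.2 up to (7). Let $C$ be the cycle given by Lemma 10, with $2h$ vertices. By Lemma 3, $h\chi^{B_0}+\sigma^C$ is the sum of the incidence vectors of common bases $B_1,\dots,B_h$. Thus $\sigma^C=\sum_i\sigma^{B_i\triangle B_0}$. Some $i$ has $d[B_i\triangle B_0]<0$. The numbers $\bar w[B_i\triangle B_0]$ are nonnegative and add up to $g$, so each is at most $g$. By (7), $B'=B_i$ satisfies (1) with $\alpha=1$. □

## 6 Common bases with nonzero label

Suppose that the elements have weights $w$ and integer labels $\psi$, and that some common basis has nonzero label. Let $w^*$ be the minimum weight of a common basis, and $w^\circ$ the minimum weight of one with nonzero label. For integer weights and bases of size $R$, the labels $\psi(e)=R\,w(e)-w^*$ make $w^\circ$ the second smallest value taken by the weight.

**Theorem 13** *In polynomial time one can find $B\in\mathscr B$ with $\psi(B)\ne0$ and*
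$$w(B)-w^*\le2\,(w^\circ-w^*).$$
*With any factor $1\le\alpha<2$ in place of 2, a randomized algorithm needs $\Omega(2^{m/2}/\sqrt m)$ oracle calls, even for weights in $\{0,1\}$ and labels in $\{\pm1\}$.*

*Proof.* Let $B_0$ have minimum weight. If $\psi(B_0)\ne0$ we return $B_0$. Otherwise let $g$ be the minimum of $w[C]$ over the cycles with $\psi[C]\ne0$. Theorem 2 gives $g\le w^\circ-w^*$. Apply Lemma 4, with a small positive number added to all vertex weights, to find such a cycle of weight $g$ with the fewest vertices. Change the sign of $\psi$ if necessary, and let $V$ be the vertex set of this cycle.

If $V$ has one cover, put $S=V$. Otherwise start with any two covers and form $S$ as in sub-section 4.4. Claims 1 and 2 hold for every pair of distinct covers. If $S$ has a second cover, the proof of Claim 3 produces a pair with fewer common arcs, and we repeat. There are at most $m$ repetitions, and each needs only bipartite matching computations. At the end $B_0\triangle S$ is the required basis.

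For the lower bound take one copy from sub-section 3.1, so that $m=4k$, with $\mathcal F=\{X\}$ for a uniformly random $X$. Put $w(a_i)=0$, $w(b_i)=1$, $\psi(a_i)=-1$ and $\psi(b_i)=1$. Then $w^*=k$, $w^\circ=k+1$, and the only correct answer is $T_X$. Comparing with the run on the blank instance, an algorithm with $q$ calls returns $T_X$ with probability at most $(q+1)/L$. Hence $q\ge2L/3-1$. □

## 7 Appendix

### 7.1 Explicitly given matroids

The threshold remains when the matroids have short descriptions. Take two copies as in sub-section 3.1, and let $\mathcal F_j$ be the family of $(k-1)$-cliques of a graph $G_j$ on $2k$ vertices. Given $G_1$ and $G_2$, independence can be tested in polynomial time.

**Theorem 14** *Let $1\le\alpha<2$. Unless P = NP, no deterministic polynomial algorithm computes an $\alpha$-proper strategy from $G_1$ and $G_2$.*

*Proof.* By adding universal vertices and then isolated ones, any two instances of the clique problem can be put in this form with the same $k$. The claim in sub-section 3.2 only uses that one family is nonempty and the other is empty. So if exactly one of the two instances is positive, comparing $t_1$ with $t_2$ identifies it.

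We finish with Selman's argument [19]. For $s\ge1$ and a vertex $v$, a graph $G$ has an $s$-clique if and only if $G-v$ has one or the neighbourhood of $v$ has an $(s-1)$-clique. Replace the instance by whichever of these two the comparison selects, breaking ties arbitrarily. This preserves the answer and removes at least one vertex. Repeating it solves the clique problem in polynomial time. □

### 7.2 The cooperative game

The strategy computed in [1] is the nucleolus of the cooperative game in which a set of edges has value 1 if it contains a spanning tree, and value 0 otherwise. Consider the same game with common bases in place of spanning trees.

**Theorem 15** *For $m=8k$, a randomized algorithm that computes the nucleolus of this game makes at least $L/3$ oracle calls.*

*Proof.* We use the instances of sub-section 3.2. The imputations are the probability vectors, and the excess of a set $S$ is $x(S)$ minus its value. The smallest excess is at most $-1/2$, with equality exactly for the optimal strategies. For such a strategy the balanced bases have excess $-1/2$. Every element is missed by some balanced basis, so the smallest excess among the other sets is
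$$-\tfrac12+\min\big\{\delta_1t_1,\ \delta_2t_2,\ \min_{i,j}x(b_i^j)\big\}.$$
By (3), this has a unique maximizer, given by $x(b_i^j)=\delta_1t_1=\delta_2t_2>0$ for all $i,j$. So the nucleolus has $t_1>t_2$ in instances of type 1, and $t_2>t_1$ in instances of type 2. The counting argument of sub-section 3.2 now applies. □
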